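# A Short Proof of Monotonicity in Sequential Batch Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\{X_i\}$ be i.i.d. from an exponential family, and let a one-sided hypothesis be tested by sampling sequentially in batches of size one or two. Greenshtein (1990) proved, under a total-positivity condition, that every Bayes procedure is monotone.

We give a short proof based on one identity, which is used twice. It needs no auxiliary decision problem and no truncation, and it treats all horizons and all positive costs together. The same identity compares any two batch sizes when more than two are allowed.

## Introduction

Let $X_1,X_2,\ldots$ be i.i.d. $F_\theta$, where $\{F_\theta\}$ is a one-parameter exponential family. A statistician who must choose between $H_1:\theta<\theta_0$ and $H_2:\theta\ge\theta_0$ may, at each stage, stop, pay $c_1$ for one more observation, or pay $c_2$ for two. Theorem 1 of Greenshtein [5] says that, as the current sum increases, a Bayes procedure runs through the actions in the order

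$$\text{accept }H_1,\quad\text{take one},\quad\text{take two},\quad\text{take one},\quad\text{accept }H_2 .$$

For a single batch size, monotonicity is due to Sobel [9] and to Brown, Cohen and Strawderman [1]; see also [4]. For later work on variable batches see [7], and also [8], where nested sampling regions are shown to fail in general. The only earlier proof of Greenshtein's theorem that we know is his own.

That proof compares the two batch sizes through an auxiliary sequential problem with a new action, a new cost and a new loss. It eliminates two actions there by domination, and applies an extension of Sobel's result to stage-dependent costs and action sets. The infinite horizon then needs a truncation theorem from [3] and a second pass through the argument.

Here the auxiliary problem, the domination arguments and the extension are replaced by identity (2) below. The value function is built from below, so the horizon plays no role. Section 1 proves the standard facts that we need, and Section 2 proves the theorem. Section 3, which is not needed for that proof, treats larger batches.

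## Section 1: Preliminaries

Write $dF_\theta(x)=e^{\theta x-\psi(\theta)}d\mu(x)$, with $\mu$ nondegenerate, and let $S_m=X_1+\cdots+X_m$. The stages are $m=I,I+1,\ldots$ up to a horizon $N$, where $1\le I<N\le\infty$. The *states* at stage $m$ are the points of the support of $S_m$, and intervals are understood relative to this set.

The actions are the terminal decisions $d_1,d_2$ and the batches $b_1,b_2$. The batch $b_i$ has size $i$, costs $c_i>0$, and is available when $m+i\le N$. A procedure chooses its action, possibly at random, according to the stage and the state. The loss $L(\theta,d_1)$ is nondecreasing and $L(\theta,d_2)$ is nonincreasing. A Bayes procedure minimizes expected sampling cost plus loss under a prior $\pi$.

As is implicit in [5], the Bayes risk and the posterior expected losses are finite, and $\ell=L(\cdot,d_1)-L(\cdot,d_2)$ is not $\pi$-a.e. zero. (If it were, $d_1$ and $d_2$ could be interchanged at will.)

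Subtracting $\min_jL(\theta,d_j)$ from both losses does not change the Bayes procedures, so we take the losses to be $\ell^+$ and $\ell^-$. If one of them vanishes a.e., every Bayes procedure makes the corresponding decision at once, and there is nothing to prove. We therefore assume that $\ell$ takes both signs with positive probability.

All functions below depend on the stage, which we omit from the notation. Let $\nu_s^{(m+1,m)}$ be the law of $S_{m+1}$ given $S_m=s$, under the prior $\pi$. Put

$$Pf(s)=\int f\,d\nu_s^{(m+1,m)},\qquad \rho_1(s)=E[\ell^+\mid S_m=s],\qquad \rho_2(s)=E[\ell^-\mid S_m=s].$$

Thus $P$ takes a function at stage $m+1$ to a function at stage $m$. By sufficiency $\{S_m\}$ is a Markov chain, and $P\rho_j=\rho_j$.

The optimality equation, with unavailable batches omitted, is

$$V=\min(\rho_1,\rho_2,\beta_1,\beta_2),\qquad \beta_i=c_i+P^iV. \tag{1}$$

To solve it, start with $V=0$ at all stages and substitute repeatedly into the right side. The iterates increase and are bounded by $\rho_1$. By monotone convergence their limit, which we call $V$, satisfies (1).

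The *regret* of an action is the amount by which its term in (1) exceeds $V$. An action is *optimal* if its regret is zero.

**Proposition 1.1:** A procedure is Bayes if and only if it almost surely takes only optimal actions.

**Proof:** Condition on $S_I$. Let $K_n$ be the cost and loss incurred by the first $n$ actions, and let $R_n$ be the sum of their regrets. Let $W_n$ be the value of $V$ at the state then reached, or $0$ if the procedure has stopped. Telescoping gives

$$EK_n+EW_n=V(S_I)+ER_n .$$

If the procedure stops almost surely, then $EW_n\le E[\ell^+;\text{ not stopped after }n\text{ actions}]\to0$. If it does not, then $EK_n\to\infty$, and so $ER_n\to\infty$. In both cases the risk is $V(S_I)$ plus the expected total regret. The latter can be made zero. □

### Total-Positivity

We use the usual variation-diminishing form of strict total positivity [2], [6]. "Almost everywhere" refers to the law of the sum at the stage concerned.

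**Definition 1.1:** The family $\{\nu_s^{(m+1,m)}\}$ is $STP_3$ if the following holds for every integrable $f$ that is not a.e. zero and has $k\le2$ sign changes, zeros being ignored. However signs are assigned to the zeros of $Pf$, it has at most $k$ sign changes, and if it has $k$, its signs come in the same order as those of $f$.

**Proposition 1.2:** Suppose these families are $STP_3$. Then:

(a) At each stage the states are unbounded above and below.

(b) If $f$ is nondecreasing and not constant, then $Pf$ is strictly increasing.

(c) If $\{f\le0\}$ is an interval (possibly empty) and $f$ is not a.e. zero, then $Pf<0$ strictly between any two states at which $Pf\le0$.

**Proof:** (a) Suppose the support of $X_1$ has a least point $a$. Take states $s<t$ and let $f=1_{(-\infty,t+a)}$. Then $f=1$ near the state $s+a$, but $Pf(t)=0$. This contradicts the case $k=0$. A greatest point is excluded in the same way.

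(b) By (a), $f$ is not a.e. constant. If $s<t$ and $Pf(s)\ge Pf(t)$, the image of $f-Pf(t)$ can be given the signs $+,-$. This is impossible for a nondecreasing function.

(c) Otherwise $Pf$ can be given the signs $-,+,-$, whereas the signs of $f$ form a subsequence of $+,-,+$. □

The second half of the next proposition serves only to check the provisos "not constant" and "not a.e. zero".

**Proposition 1.3:** $\rho_1$ is strictly increasing and $\rho_2$ is strictly decreasing. At each stage, $d_1$ alone is optimal at all sufficiently small states, and $d_2$ alone at all sufficiently large ones.

**Proof:** For $s<t$, the posterior at $t$ is the posterior at $s$ reweighted by $e^{(t-s)\theta}$. This weight has positive covariance with the nonconstant nondecreasing function $\ell^+$, and negative covariance with $\ell^-$. The first assertion follows.

Choose $\theta_*$ with $\ell(\theta_*)<0$ and $\pi(\theta\le\theta_*)>0$. Then

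$$\rho_1(s)\le\frac{\int_{\theta>\theta_*}\ell^+(\theta)\,e^{(\theta-\theta_*)s-m\psi(\theta)}d\pi}{\int_{\theta\le\theta_*}e^{(\theta-\theta_*)s-m\psi(\theta)}d\pi}.$$

As $s\downarrow-\infty$, the numerator tends to $0$ and the denominator does not decrease. So $\rho_1\to0$, while $\rho_2$ grows and $\beta_i\ge c_i$. The other end is symmetric. □

## Section 2: Main Theorem

**Definition 2.1:** A procedure is *monotone* if for each stage $m$ there are $-\infty\le C_1\le C_2\le C_3\le C_4\le\infty$ such that, almost surely, at that stage it takes

- $d_1$ only if $S_m\le C_1$;
- $b_1$ only if $S_m\in[C_1,C_2]\cup[C_3,C_4]$;
- $b_2$ only if $S_m\in[C_2,C_3]$;
- $d_2$ only if $S_m\ge C_4$.

This is the notion of [5]. The action is determined away from the cut points, and at a cut point only the actions whose regions meet there may be mixed.

**Theorem 1** (Greenshtein [5])**:** If $\{\nu_s^{(m+1,m)}\}$ is $STP_3$ for every $m$, then every Bayes procedure is monotone.

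The two-step families are also assumed to be $STP_3$ in [5]; we do not need to assume this. The first lemma compares stopping with sampling, and the second compares the two batches.

**Lemma 1:** For $i=1,2$, $\beta_i-\rho_1$ is strictly decreasing and $\beta_i-\rho_2$ is strictly increasing.

**Proof:** Put $u=\rho_1-V$. Since $P\rho_1=\rho_1$, equation (1) reads

$$u=\max(0,\ \rho_1-\rho_2,\ Pu-c_1,\ P^2u-c_2).$$

The iteration defining $V$ starts from $u=\rho_1$, and each substitution keeps $u$ nondecreasing, by Proposition 1.2(b). So the limit $u$ is nondecreasing. It is not constant, by Proposition 1.3. Hence $\beta_i-\rho_1=c_i-P^iu$ is strictly decreasing. The second assertion is symmetric. □

**Lemma 2:** $\beta_2<\beta_1$ strictly between any two states at which $\beta_2\le\beta_1$.

**Proof:** Put $p=2c_1-c_2$ and, at every stage where $b_1$ is available, $\varphi=\beta_1-p-V$. Wherever $b_2$ is available,

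$$P\varphi=c_1+P^2V-p-PV=\beta_2-\beta_1. \tag{2}$$

Since $V\le\beta_1$, we have $\varphi\ge-p$. So (2) gives $\beta_1-p\le\beta_2$ at all these stages. The term $\beta_2$ in (1) can therefore be ignored in deciding whether $\beta_1-p\le V$. That is,

$$\varphi\le0\iff \beta_1-\rho_1\le p,\quad \beta_1-\rho_2\le p\quad\text{and}\quad 0\le p .$$

By Lemma 1, these conditions define an interval. Also $\varphi$ is not a.e. zero, because at all sufficiently small states it equals the strictly decreasing function $\beta_1-\rho_1-p$. Now apply Proposition 1.2(c) to (2). □

**Proof of Theorem 1:** Fix a stage. Let $C_1$ be the supremum of the states where $d_1$ is optimal, and $C_4$ the infimum of those where $d_2$ is optimal. By Lemma 1 and the strict increase of $\rho_1-\rho_2$, only $d_1$ is optimal below $C_1$ and only $d_2$ above $C_4$. In particular $C_1\le C_4$, and sampling is optimal only within $[C_1,C_4]$.

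Let $C_2$ and $C_3$ be the infimum and supremum of the states where $b_2$ is optimal; if there are none, put $C_2=C_3=C_1$. By Lemma 2, $b_1$ is optimal nowhere in $(C_2,C_3)$. Proposition 1.1 completes the proof. □

## Section 3: Generalization

Allow batches of sizes $1,\ldots,M$, at costs $c_i=p+ci>0$ with $p\ge0$. Equation (1) now has a term $\beta_i=c_i+P^iV$ for each available size. Section 1 and Lemma 1 hold with the same proofs, and (2) becomes

$$\beta_{k+j}-\beta_k=P^k(\beta_j-p-V). \tag{3}$$

This gives the comparison in Theorem 2 of [5], which is proved there by a double induction over an enlarged class of problems.

**Theorem 2:** Under the hypothesis of Theorem 1, let $k<l$ be available sizes and let $\lambda\ge0$. Then $\beta_l-\beta_k<\lambda$ strictly between any two states at which $\beta_l-\beta_k\le\lambda$. In particular, the states where the largest available batch is optimal form an interval.

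**Proof:** Use induction on $l$, for all stages and all $\lambda$ together. Put $j=l-k$ and $\varphi=\beta_j-p-\lambda-V$, so that $\beta_l-\beta_k-\lambda=P^k\varphi$. The inequality $\varphi\le0$ says that $\beta_j-p-\lambda$ is at most each term of (1).

- For $\rho_1$ and $\rho_2$, this defines half-lines, by Lemma 1.
- For $\beta_i$ with $i<j$, it defines an interval, by the induction hypothesis.
- For $\beta_i$ with $i\ge j$, it always holds, since (3) gives $\beta_i-\beta_j\ge-p$.

So $\{\varphi\le0\}$ is an interval, and $\varphi$ is not a.e. zero, as in Lemma 2. The conclusion of Proposition 1.2(c) implies its hypothesis for $Pf$, so it can be applied $k$ times. For the last assertion, take $\lambda=0$ and intersect the resulting intervals with the half-lines given by Lemma 1. □

### Remarks on the hypothesis

(i) The normal location family satisfies the hypothesis, because its transition density is the strictly totally positive kernel $e^{sx}$ times positive functions of $s$ and of $x$ [6]. Proposition 1.2 of [5] also lists the binomial, Poisson, geometric and exponential families. The indicator in our proof of Proposition 1.2(a) shows that these are not *strictly* totally positive.

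(ii) Suppose only that the families are $TP_3$, meaning that the zeros of $Pf$ are also ignored in Definition 1.1. Then *some* Bayes procedure is monotone. Indeed, Lemma 1 holds with weak monotonicity, and the proof of Lemma 2 gives $\beta_2\le\beta_1$ on the smallest interval $J$ containing $\{\beta_2<\beta_1\}$. Stop wherever stopping is optimal. Elsewhere take $b_2$ in $J$ and $b_1$ outside it.

(iii) Without strictness, "some" cannot be replaced by "every", as the following example shows.

**Example 1:** Take Bernoulli observations whose success probability is $1/3$ or $2/3$ with equal prior weights. Use $0$–$1$ loss, $I=2$ and $N=\infty$. The posterior depends only on $Z=2S_m-m$.

First let $c_1=c=0.006$ and $c_2=2c$, which is ordinary sequential sampling. From $Z=0$, stopping at $|Z|=K$ has risk

$$\frac{1+3cK(2^K-1)}{2^K+1}.$$

This is uniquely minimized at $K=5$. So stopping at $|Z|\le4$, and taking $b_2$ at $|Z|=4$, have regrets at least some $\eta>0$.

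Now raise $c_1$ by $\varepsilon\in(0,\eta)$. Since $Z$ is initially even, every terminating path either pays this surcharge or incurs one of those regrets. Hence any procedure that stops with the better decision on first reaching $|Z|=5$, and uses $b_1$ exactly once, is Bayes. One such procedure takes $b_2,b_1,b_2$ at $S_2=0,1,2$, postponing $b_1$ in the two outer cases until $|Z|=4$. It is not monotone.

## Acknowledgement

The monotonicity results are Greenshtein's [5]. So is the idea of comparing two batch sizes conditionally on the smaller batch and then applying variation diminution. Subtracting $\rho_j$ from the optimality equation, as in Lemma 1, goes back to [9] and [1]. Iteration from zero and Proposition 1.1 are standard in dynamic programming [10]. Proposition 1.3 is a familiar property of exponential families; compare [9] and Lemma 2.4 of [4]. The simplification offered here is the double use of (2) and (3): first to discard the larger batches from the minimum, and then to transfer the sign pattern.

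## References

[1] Brown, L.D., Cohen, A., and Strawderman, W.E. (1979). Monotonicity of Bayes sequential tests. *Ann. Statist.*, **7**, 1222–1230.

[2] Brown, L.D., Johnstone, I.M., and MacGibbon, K.B. (1981). Variation diminishing transformations: a direct approach to total positivity and its statistical applications. *J. Amer. Statist. Assoc.*, **76**, 824–832.

[3] Chow, Y.S., Robbins, H., and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

[4] Ekström, E., and Wang, Y. (2022). Bayesian sequential composite hypothesis testing in discrete time. *ESAIM Probab. Stat.*, **26**, 265–282.

[5] Greenshtein, E. (1990). Sequential Batch Sampling. Technical Report 90–12, Department of Statistics, Purdue University.

[6] Karlin, S. (1968). *Total Positivity*. Stanford University Press.

[7] Novikov, A. (2022). Group sequential hypothesis tests with variable group sizes: optimal design and performance evaluation. arXiv:2210.07203.

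[8] Rieder, U., and Wentges, P. (1991). On Bayesian group sequential sampling procedures. *Ann. Oper. Res.*, **32**. doi:10.1007/BF02204834.

[9] Sobel, M. (1953). An essentially complete class of decision functions for certain standard sequential problems. *Ann. Math. Statist.*, **24**, 319–337.

[10] Strauch, R.E. (1966). Negative dynamic programming. *Ann. Math. Statist.*, **37**, 871–890.
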